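# Stochastic Finite Learning of the Pattern Languages in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rossmanith and Zeugmann showed that all pattern languages are stochastically finitely learnable from positive data, given bounds on two parameters of the otherwise unknown substitution distribution. Their learner waits for strings of minimum length, and it reads a number of examples that is exponential in the length of the target pattern π.

Under the same assumptions we obtain a *subexponential* learner. It outputs π with probability at least $1-\delta$, and its expected total learning time is at most
$$\exp\Big(O\big(|\pi|^{1/3}E[\Lambda]^{1/2}\log^2(2E[\Lambda])\big)\Big)\cdot\log(2/\delta),$$
where $E[\Lambda]$ is the expected example length. For every fixed distribution the exponent is $O(|\pi|^{5/6}\log^2|\pi|)$. The learner computes statistics of the shortest strings by extrapolating from strings of typical length.

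We also prove that a power of $|\pi|$ in the exponent is unavoidable. Even if the mean substitution length is bounded by a known constant, every learner needs $\exp(\Omega(|\pi|^{1/2}))$ examples in the worst case.

**Keywords:** Inductive Learning, Pattern Languages, Stochastic Finite Learning, Subexponential Algorithms, Lower Bounds

## 1. Introduction

Imagine receiving strings that were all made from one template by filling its variables with random words. You want to recover the template exactly, and you want to know when to stop reading. If every variable happens to receive a single letter, the string lines up with the template position by position, and a few such strings reveal it. But if the template has $k$ variables, these shortest strings are exponentially rare in $k$. Do you have to wait for them?

The templates are Angluin's [1] *patterns*, and the task is *stochastic finite learning* in the sense of Rossmanith and Zeugmann [20]. These authors solved it for the class *PAT* of all pattern languages. They assume that the variables are replaced independently according to a common unknown distribution with finite mean length. The learner knows a lower bound $\alpha_*$ on the probability of a one-letter substitution, and an upper bound $\beta_*<1$ on the probability that two one-letter substitutions agree. Their solution rests on the algorithm of Lange and Wiehagen [14] (the LWA), which learns *PAT* in the limit (cf. Gold [6]) and whose average-case analysis was begun by Zeugmann [22]. The LWA uses only the shortest strings it has seen. The resulting stochastic finite learner reads at least $(1/\alpha_*)^{|\pi|}$ examples of the target π.

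We show that the waiting can be avoided. Give an example $w$ the weight $z^{|w|}$, and consider the weighted mean of some statistic of $w$. For $z$ close to 1 this mean can be estimated from typical examples. As $z$ tends to 0 it becomes the mean over the shortest strings. For suitable statistics the weighted mean turns out to be a quotient of two power series with moderately growing coefficients. Such a quotient can be extrapolated to $z=0$ by a linear program, without knowledge of the distribution. A second family of linear programs recovers the pattern from the extrapolated values.

The efficient learners known so far concern subclasses of *PAT*; see Zeugmann [23] for a survey. Reischuk and Zeugmann [19] learn one-variable patterns in linear average time. Kearns and Pitt [9] give a PAC algorithm under product distributions that is polynomial for each fixed number of variables. Case *et al.* [4] treat erasing regular patterns in which variables alternate with constant blocks of a fixed length. On the negative side, Schapire [21] proved a conditional hardness result for distribution-free PAC learning, which does not bound the number of examples in our setting. For the whole class *PAT* under the assumptions of [20], we know of no earlier subexponential upper bound and of no earlier superpolynomial lower bound valid for all learners.

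Several of our tools come from other reconstruction problems. Complex analysis was combined with linear programming for population recovery by Moitra and Saks [15] and by Polyanskiy, Suresh and Wu [17]. Related methods were applied to trace reconstruction by De, O'Donnell and Servedio [5] and by Nazarov and Peres [16]. Decoding one symbol at a time by linear programming appears in Holenstein *et al.* [8]. That moments of order $O(n^{2/3})$ determine a binary $n\times n$ matrix is due to Kós, Ligeti and Sziklai [11], who extended the work of Krasikov and Roditty [12] on words (see also [24]). Our Lemma 4 is an error-tolerant form of this known fact, and its proof adapts the bivariate argument of Krishnamurthy *et al.* [13], which builds on Borwein and Erdélyi [2]. The new step is obtaining these moments when the distribution is unknown and variables may repeat.

Compared with [20], the results are as follows.

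(1) The expected number of examples and the expected total learning time drop from exponential in $|\pi|$ to $\exp(O(|\pi|^{5/6}\log^2|\pi|))$ for every fixed distribution. The patterns, the distributions, the prior knowledge and the hypothesis space are unchanged.

(2) The same learner also satisfies a bound that is exponential only in the number $k$ of variables. In [20] such a bound for stochastic finite learning requires $k$ to be known.

(3) Every learner needs $\exp(\Omega(|\pi|^{1/2}))$ examples, even under a constant bound on the mean substitution length. Thus polynomial and quasipolynomial bounds are impossible. In contrast, quasipolynomially many examples suffice for trace reconstruction [3].

(4) For the subtask of finding $|\pi|$, the exponents in our upper and lower bounds agree up to a factor $O(\log^{3/2}|\pi|)$. For the full problem we do not close the gap between $1/2$ and $5/6$.

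## 2. Preliminaries

We follow the notation of [20]. Let $\mathbb N=\{0,1,\dots\}$ and $\mathbb N^+=\mathbb N\setminus\{0\}$. We write $\log$ for the binary and $\ln$ for the natural logarithm. Since π denotes a pattern, the number $3.14\ldots$ is written $\varpi$. The imaginary unit is $\mathrm i$, and $\mathbf 1[\cdot]$ is the indicator of a condition.

Fix a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$. A *pattern* is a non-empty string of *constants* from $\mathcal A$ and *variables* $x_0,x_1,\dots$. It is *canonical* if its variables, in the order of their first occurrences, are $x_0,\dots,x_{k-1}$. The set of canonical patterns is *Pat*. The language $L(\pi)$ consists of the strings obtained by choosing $u_0,\dots,u_{k-1}\in\mathcal A^+$ and replacing every occurrence of $x_j$ by $u_j$. The $i$-th symbol of a string or pattern $w$ is $w(i)$.

Let $d$ be a probability distribution on $\mathcal A^+$. A *random example* $w$ arises by drawing $u_0,\dots,u_{k-1}$ independently from $d$. Its length is Λ. With $u$ distributed according to $d$, put
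$$\alpha=\Pr(|u|=1),\qquad q_a=d(a)/\alpha\quad(a\in\mathcal A),\qquad \beta=\sum_{a\in\mathcal A}q_a^2 .$$
Fix $\alpha_*,\beta_*\in(0,1)$, without loss of generality rational. Let $\mathcal D$ be the class of all $d$ with $\alpha\ge\alpha_*$, $\beta\le\beta_*$ and $E[|u|]<\infty$. We assume $\beta_*\ge1/|\mathcal A|$, since otherwise $\mathcal D$ is empty. We write $\hat\alpha=1/\alpha$ and $\hat\alpha_*=1/\alpha_*$. Unless stated otherwise, constants in asymptotic notation depend only on $|\mathcal A|$, $\alpha_*$ and $\beta_*$.

Throughout, $n=|\pi|$ is the length of the target, $k$ its number of variables, and $m_j$ the number of occurrences of $x_j$. Setting $Y_j=|u_j|-1$, we have
$$\Lambda=n+\sum_{j<k}m_jY_j,\qquad n\le E[\Lambda]\le n\,E[|u|].$$
Conditioned on $\Lambda=n$, the $u_j$ are independent letters with distribution $q$. We abbreviate
$$E_0[f]=E[f(w)\mid\Lambda=n].$$

DEFINITION 1 (cf. [20]). A learner learns $(PAT,\mathcal D)$ *stochastically finitely with δ-confidence* if the following holds for every $\pi\in Pat$ and $d\in\mathcal D$. Given independent random examples, it almost surely stops and outputs a single hypothesis, which describes $L(\pi)$ with probability at least $1-\delta$. It learns *with high confidence* if it takes $\delta\in(0,1)$ as input and achieves this for every δ.

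The *total learning time* $TT$ counts all steps until the learner stops, including those spent reading. We use the random access machine of [20]. By Wald's identity, the expected total length of the examples read is $E[\Lambda]$ times their expected number.

We shall use the following standard facts.

* *Hoeffding's inequality* [7]. The mean of $m$ independent copies of a random variable with values in $[0,R]$ exceeds its expectation by at least ε with probability at most $\exp(-2m\varepsilon^2/R^2)$. The same holds for deviations downwards.
* *Linear programming* [10]. In polynomial time one can find a solution of a system of rational linear inequalities or report that there is none.
* *A consequence of Jensen's formula.* If $v$ is the lowest non-zero coefficient of a polynomial $V$, then the mean of $\ln|V|$ over the unit circle is at least $\ln|v|$.
* *The two-constants theorem for a half-plane* (cf. [18]). Let $H$ be holomorphic with $|H|\le1$ for $\operatorname{Re}\omega>0$, and let $U>0$. Suppose $\limsup|H|\le e^{-U}$ at every point of the open segment from $-\mathrm i$ to $\mathrm i$. Then $\ln|H(\omega)|\le-(2U/\varpi)\arctan(1/\omega)$ for real $\omega>0$.

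About the LWA we need only the following.

PROPOSITION 1 (Rossmanith and Zeugmann [20], Theorem 1 and Lemma 1). *The LWA processes each example in linear time. For $m\ge2$, its hypothesis after the $m$-th example of length $n$ differs from π with probability at most $\binom k2\beta^m+k\beta^{m/2}$.*

## 3. The Analysis of Typical Examples

We first recall the result to be improved.

PROPOSITION 2 (Rossmanith and Zeugmann [20], Theorem 11 and Corollary 3). *$(PAT,\mathcal D)$ is stochastically finitely learnable with high confidence. If the number $k\ge1$ of variables is known in advance, then time $O(\hat\alpha_*^k(\log_{1/\beta_*}(k)+2)E[\Lambda]\log(1/\delta))$ suffices.*

If $k$ is unknown, their learner replaces it by the length of its current hypothesis, and so it reads at least $\hat\alpha_*^{|\pi|}$ examples. Our main result is the following.

THEOREM 1. *There is a learner that, knowing only $\mathcal A$, $\alpha_*$ and $\beta_*$, learns $(PAT,\mathcal D)$ stochastically finitely with high confidence with respect to Pat, and that satisfies both of the following bounds.*

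(1) $E[TT]\le\exp\big(O(|\pi|^{1/3}E[\Lambda]^{1/2}\log^2(2E[\Lambda]))\big)\cdot\log(2/\delta)$.

(2) $E[TT]=O\big(\hat\alpha^k\,|\pi|\,E[\Lambda]\log(2|\pi|/\delta)\big)$.

For $\mu>1$, let $\mathcal D_\mu$ consist of those $d\in\mathcal D$ with $E[|u|]\le\mu$. Every $d\in\mathcal D$ belongs to some $\mathcal D_\mu$, and the learner does not need to know μ. Inserting $E[\Lambda]\le\mu|\pi|$ gives the next statement.

COROLLARY 1. *For all $d\in\mathcal D_\mu$,*
$$E[TT]\le\exp\big(O(\mu^{1/2}|\pi|^{5/6}\log^2(2\mu|\pi|))\big)\cdot\log(2/\delta).$$

Take for example the uniform distribution $d(u)=(2|\mathcal A|)^{-|u|}$, for which $\alpha=1/2$ and $\mu=2$. Fix δ, and let $k$ be proportional to $|\pi|$. The expected number of shortest strings read is at most $2^{-k}E[TT]$, which tends to 0. So the learner typically identifies π without ever seeing a string of length $|\pi|$.

The lower bound already holds for the patterns $\pi_k=x_0x_1\cdots x_{k-1}$.

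THEOREM 2. *Let $\mu>1$. Consider any learner, with any hypothesis space and unlimited computing power, that learns every $\pi_k$ under every $d\in\mathcal D_\mu$ with error probability at most $1/4$.*

(1) *Suppose $T=\big\lfloor\min\{(k/4)\ln\hat\alpha_*,\ \sqrt{k(\mu-1)/20}\,\}\big\rfloor\ge2$. Then for some $d\in\mathcal D_\mu$ the expected number of examples read on target $\pi_k$ is at least $2^{T/2}/1600$.*

(2) *There is a single $d\in\mathcal D_\mu$, independent of $k$ and of the learner, under which this expected number is $\exp(\Omega(\sqrt k/\log k))$ as $k\to\infty$. Here the constant may depend on μ.*

For constant μ, Assertion (1) gives $\exp(\Omega(\sqrt{|\pi|}))$. For $\mu=k$ it gives $\exp(\Omega(k))$, although $E[\Lambda]\le k^2$. Hence no learner for $(PAT,\mathcal D)$ has a bound of the form $2^{o(k)}\cdot\mathrm{poly}(E[\Lambda])$. In particular, the dependence on $E[\Lambda]$ in Theorem 1(1) cannot be made polynomial.

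The rest of this section provides the tools for Theorem 1, which is proved in Section 4. Theorem 2 is proved in Section 5.

### 3.1. Statistics of Small Degree

A position in an example depends on the lengths of all substitutions to its left. Nevertheless, a low power of the position splits into terms that involve few variables each. The following definition captures this.

DEFINITION 2. Let $\ell\in\mathbb N^+$. A function $f:\mathcal A^+\to\mathbb N$ has *degree at most ℓ for π* if its value on the example generated by $(u_0,\dots,u_{k-1})$ is a sum of at most $n^\ell$ functions $f_\tau$ with the following properties. Each $f_\tau$ depends only on the $u_j$ with $j$ in a set $J_\tau$ of size at most ℓ, and
$$0\le f_\tau\le\Big(1+\sum_{j\in J_\tau}Y_j\Big)^{\ell}.$$

Such an $f$ also has degree at most $\ell+1$, and $f(w)\le|w|^{2\ell}$ for all $w\in L(\pi)$. For $a,b\in\mathcal A$ and $p,p'\in\mathbb N$ define
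$$f^{ab}_{p,p'}(w)=\sum_{i,j=1}^{|w|}i^pj^{p'}\,\mathbf 1[w(i)=a,\ w(j)=b].$$

LEMMA 1.

(1) *The function $|w|$ has degree at most 1.*

(2) *If $i\le n$ and $\pi(1),\dots,\pi(i-1)$ are constants, then $\mathbf 1[w(i)=a]$ has degree at most 1.*

(3) *The function $f^{ab}_{p,p'}$ has degree at most $p+p'+2$.*

*Proof.* Cut $w$ into $n$ blocks, one for each symbol of π. A block has length 1 or $1+Y_j$, which gives (1). In (2), $w(i)$ is either a fixed letter or the first letter of $u_0$.

For (3), let $\ell=p+p'+2$. The function counts the ℓ-tuples $(i,j,i_1,\dots,i_p,j_1,\dots,j_{p'})$ of positions such that $w(i)=a$, $w(j)=b$, all $i_t\le i$ and all $j_t\le j$. Group the tuples by the sequence $\tau\in\{1,\dots,n\}^\ell$ of blocks containing their entries. Let $f_\tau$ count the tuples in group τ, and let $J_\tau$ index the variables belonging to these blocks.

Describe each entry by its offset within its block. The order of two entries in different blocks is fixed by τ. The order within a block, and the letter at an entry, depend only on the offsets and on the content of that block. Hence $f_\tau$ depends only on the $u_j$ with $j\in J_\tau$. Finally, $f_\tau$ is at most the product of ℓ block lengths, each at most $1+\sum_{j\in J_\tau}Y_j$. ∎

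For $f$ of degree at most ℓ and $|z|<1$, let
$$G(z)=E[z^\Lambda]=\sum_tG_tz^t,\qquad F(z)=E[f(w)z^\Lambda]=\sum_tF_tz^t .$$
The weighted mean from the introduction is $F/G$. It may have poles in the unit disk. The next lemma provides a common denominator whose growth is controlled by ℓ rather than by $k$. Here we use that all variables have the same distribution.

LEMMA 2. *Let $f$ have degree at most ℓ for π, and let $B\ge\ell(\ln(n\ell)+2\hat\alpha+2)$. There are power series $P,Q$ with non-negative coefficients such that $QF=PG$, $Q(0)=1$, $P(0)=E_0[f]$, and*
$$P(r),\,Q(r)\le e^{B/(1-r)}\qquad(0\le r<1).$$
*The coefficients of $z^t$ in $P$ and $Q$ are at most $e^{B+2\sqrt{Bt}}$.*

*Proof.* Let $h(z)=\hat\alpha E[z^{|u|-1}]$. This series has non-negative coefficients, $h(0)=1$, and $1\le h(r)\le1+\hat\alpha r$. Put
$$A_\tau(z)=\hat\alpha^{|J_\tau|}E\Big[f_\tau\prod_{j\in J_\tau}z^{m_jY_j}\Big].$$
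By independence,
$$G(z)=\alpha^kz^n\prod_{j<k}h(z^{m_j}),\qquad F(z)=\alpha^kz^n\sum_\tau A_\tau(z)\prod_{j\notin J_\tau}h(z^{m_j}).$$
Define
$$Q(z)=\prod_{m=1}^nh(z^m)^\ell,\qquad Q_\tau(z)=Q(z)\Big/\prod_{j\in J_\tau}h(z^{m_j}),\qquad P=\sum_\tau A_\tau Q_\tau .$$
Since $|J_\tau|\le\ell$ and $1\le m_j\le n$, the series $Q_\tau$ is obtained by omitting some factors of $Q$. Thus $P$ and $Q$ have non-negative coefficients, $QF=PG$, and $Q(0)=Q_\tau(0)=1$. Moreover, $A_\tau(0)$ is the expectation of $f_\tau$ given that $Y_j=0$ for all $j\in J_\tau$. By independence this equals $E[f_\tau\mid\Lambda=n]$. Hence $P(0)=E_0[f]$.

For the growth bounds, we have
$$Q_\tau(r)\le Q(r)\le\exp\Big(\ell\hat\alpha\sum_{m\ge1}r^m\Big)\le e^{\ell\hat\alpha/(1-r)} .$$
For every $y\in\mathbb N$,
$$(1+y)^\ell r^y\le\ell!\binom{y+\ell}{\ell}r^y\le\ell!\,(1-r)^{-\ell-1}\le\ell^\ell e^{2\ell/(1-r)} .$$
As all $m_j\ge1$, this gives $A_\tau(r)\le(\hat\alpha\ell)^\ell e^{2\ell/(1-r)}$. Summing over at most $n^\ell$ terms and using $\hat\alpha\le e^{\hat\alpha}$ yields $P(r)\le e^{B/(1-r)}$.

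Finally, let $r=e^{-s}$ with $s>0$. Then $1/(1-r)\le1+1/s$, so the coefficient of $z^t$ in either series is at most $e^{B+B/s+st}$. For $t\ge1$ choose $s=\sqrt{B/t}$, and for $t=0$ let $s\to\infty$. ∎

### 3.2. The Extrapolation to Shortest Strings

We next show that a function with the growth found in Lemma 2 is small at 0 whenever it is very small on a short interval near 1.

LEMMA 3. *Let $N\ge8$, $\lambda\ge\ln N$ and $b,U>0$. Let $H$ be holomorphic in the unit disk with $|H(z)|\le e^{b/(1-|z|)}$. If $|H(x)|\le e^{-U}$ for all $x\in[1-4/N,\,1-1/N]$, then*
$$\ln|H(0)|\le2b\lambda^2-\frac{U}{12N}.$$

*Proof.* Put $\epsilon=1/\lambda<1/2$, and consider the sector $\Sigma=\{s\ne0:|\arg s|\le(1-\epsilon)\varpi/2\}$. For $s\in\Sigma$ we have $\operatorname{Re}s\ge\epsilon|s|$. The point $z=(1-s)/(1+s)$ lies in the unit disk, and
$$\frac1{1-|z|}\le\frac2{1-|z|^2}=\frac{|1+s|^2}{2\operatorname{Re}s}\le\frac{1+|s|^2}{\operatorname{Re}s}\le\lambda^2\operatorname{Re}\Big(s+\frac1s\Big).$$
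Therefore
$$H_1(s)=H\Big(\frac{1-s}{1+s}\Big)\,e^{-b\lambda^2(s+1/s)}$$
satisfies $|H_1|\le1$ on Σ. For $s\in[1/N,2/N]$ we have $1-z=2s/(1+s)\in[1/N,4/N]$, and thus $|H_1(s)|\le e^{-U}$.

Using principal branches, define
$$H_2(\zeta)=H_1\Big(\frac{1+\zeta^{1-\epsilon}}N\Big),\qquad H_3(\omega)=H_2\big(\sqrt{1+\omega^2}\,\big).$$
Both functions are holomorphic and bounded by 1 in the right half-plane, and $|H_2|\le e^{-U}$ on $(0,1]$. If $\omega\to\mathrm iy$ with $|y|<1$, then $\sqrt{1+\omega^2}\to\sqrt{1-y^2}\in(0,1]$. So the two-constants theorem applies to $H_3$.

Let $\zeta_0=(N-1)^{1/(1-\epsilon)}$ and $\omega_0=\sqrt{\zeta_0^2-1}$. Then $\zeta_0\le N^{1+2\epsilon}\le e^2N$, and
$$\ln|H_3(\omega_0)|\le-\frac{2U}\varpi\arctan\frac1{\omega_0}=-\frac{2U}\varpi\arcsin\frac1{\zeta_0}\le-\frac{2U}{\varpi e^2N}\le-\frac U{12N}.$$
Since $H_3(\omega_0)=H_1(1)=H(0)e^{-2b\lambda^2}$, the lemma follows. ∎

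We now turn this into an algorithm. As in Padé approximation, we treat numerator and denominator as the unknowns of a linear system. Given a power of two $M\ge8$ and $\ell\in\mathbb N^+$, set
$$\lambda=\log M,\qquad B=\ell\big(\lambda+\lceil\log\ell\rceil+2\lceil\hat\alpha_*\rceil+2\big),$$
$$N=\max\Big\{8,\Big\lceil\sqrt{M/(B\lambda^2)}\,\Big\rceil\Big\},\qquad T=B\lambda^2N,\qquad K=400\,TN .$$
These definitions give
$$B\ge9\ell,\qquad N\le M\le TN,\qquad BN\le T/9,\qquad 72B\le T\le\lambda\sqrt{BM}+8B\lambda^2. \tag{1}$$

***Algorithm* 1**

*Input:* $M$, ℓ, a function $f$, and random examples.

*Output:* An estimate of $E_0[f]$.

*Method:*

1. Read $3^{700T}$ new examples. For $0\le t\le K$, let $\bar G_t$ and $\bar F_t$ be the sample means of $\mathbf 1[|w|=t]$ and $f(w)\mathbf 1[|w|=t]$. Let $\bar G,\bar F$ be the polynomials with these coefficients.
2. Compute integers $b_t$ with $e^{B+2\sqrt{Bt}}\le b_t\le2e^{B+2\sqrt{Bt}}$ for $0\le t\le K$.
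3. By linear programming, find polynomials $\tilde P,\tilde Q$ of degree at most $K$ with $\tilde Q(0)=1$ such that for every $t\le K$:

   (a) the coefficients of $z^t$ in $\tilde P$ and $\tilde Q$ lie in $[0,b_t]$;

   (b) the coefficient of $z^t$ in $\tilde Q\bar F-\tilde P\bar G$ has absolute value at most $3^{-200T}$.
4. Output $\tilde P(0)$, or 0 if there is no solution.

THEOREM 3. *Let $f$ be computable in time polynomial in $|w|$ and ℓ. Algorithm 1 uses $e^{O(T)}$ examples and, apart from reading them, $e^{O(T)}$ steps. Suppose that $f$ has degree at most ℓ for π and that $\Pr(\Lambda\le M)\ge1/4$. Then with probability at least $1-e^{-BM}$ the output differs from $E_0[f]$ by at most $(8M)^{-\ell}$.*

*Proof.* The function $f$ is evaluated only on strings of length at most $K$, and the linear program has size polynomial in $T$. This proves the resource bounds.

Assume the two hypotheses. Then $n\le M$, so Lemma 2 applies with our $B$. Let $P,Q$ be the series it provides. From (1) we obtain
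$$K+1\le T^4\le e^T,\qquad b_t\le2e^{B+40T/3}\le e^{14T}\quad(t\le K). \tag{2}$$

*Sampling.* We have $\ell\ln T=\ell\ln\ell+\ell\ln(T/\ell)\le B+T\le2T$. Hence every quantity averaged in Step 1 lies between 0 and $K^{2\ell}\le e^{16T}$. By Hoeffding's inequality, the probability that some sample mean has error more than $3^{-300T}$ is at most
$$4(K+1)\exp\big(-2\cdot3^{100T}e^{-32T}\big)\le e^{-T^3}\le e^{-BM}.$$
Assume from now on that this does not happen.

*Feasibility.* Let $\tilde P,\tilde Q$ satisfy (a), and put $R=\tilde QF-\tilde PG=\sum_tR_tz^t$. By (2), for $t\le K$ the coefficient in (b) differs from $R_t$ by at most
$$2(K+1)e^{14T}3^{-300T}\le3^{-200T}.$$
The truncations of $P,Q$ at degree $K$ satisfy (a), and for them $R_t=0$ for all $t\le K$. So the linear program has a solution. Conversely, every solution satisfies $|R_t|\le2\cdot3^{-200T}$ for $t\le K$. Fix any solution.

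*Growth.* Let $|z|=1-s$ with $0<s\le1$. Using $2\sqrt{Bt}\le2B/s+st/2$ and $|z|^t\le e^{-st}$, we get
$$|\tilde P(z)|,\ |\tilde Q(z)|\le2e^{B+2B/s}\sum_{t\ge0}e^{-st/2}\le2e^{B+2B/s}\Big(1+\frac2s\Big)\le e^{4B/s}. \tag{3}$$
Consequently, $H=\tilde QP-\tilde PQ$ satisfies $|H(z)|\le e^{6B/(1-|z|)}$.

*Smallness near 1.* Let $x\in[1-4/N,1-1/N]$ and $r=1-1/(2N)$. Then $x/r\le r\le e^{-1/(2N)}$. Since $G(r)\le1\le Q(r)$, we have $F(r)\le P(r)\le e^{2BN}$. The series $\tilde P,\tilde Q,F,G$ have non-negative coefficients, so (1) and (3) give
$$\sum_{t>K}|R_t|x^t\le e^{-K/(2N)}\big(\tilde Q(r)F(r)+\tilde P(r)G(r)\big)\le e^{-200T}\cdot2e^{10BN}\le e^{-198T}.$$
The terms with $t\le K$ contribute at most $2(K+1)3^{-200T}\le e^{-198T}$. Thus $|R(x)|\le e^{-197T}$.

Next, $x\ge e^{-8/N}$ and $M/N\le T$, whence $G(x)\ge x^M/4\ge e^{-9T}$. Also $Q(x)\le e^{BN}\le e^T$. The identity $QF=PG$ implies $GH=QR$. Therefore $|H(x)|\le e^{-187T}\le e^{-180T}$.

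*Conclusion.* Lemma 3 with $b=6B$ and $U=180T$ yields
$$\ln|H(0)|\le12B\lambda^2-15B\lambda^2\le-B.$$
Since $H(0)=E_0[f]-\tilde P(0)$ and $e^{-B}\le(8M)^{-\ell}$, the theorem is proved. ∎

### 3.3. The Recovery of the Pattern from Moments

For a real $n\times n$ matrix $Z$, define its *moments* by
$$S_{p,p'}(Z)=\sum_{s,t=1}^ns^pt^{p'}Z_{st}.$$
We order the cells of a matrix row by row, and from left to right within each row. Put
$$\gamma=\frac{1-\beta_*}{2|\mathcal A|^2},\qquad g=g(n)=14\lceil n^{2/3}\rceil\,\lceil\log(2n^2/\gamma)\rceil .$$
The next lemma is the error-tolerant variant of [11] announced in the introduction (cf. also [13]).

LEMMA 4. *Let $\Delta\in[-1,1]^{n\times n}$ be a non-zero matrix whose first non-zero entry has absolute value at least γ. Then $|S_{p,p'}(\Delta)|>e^{-2g}$ for some $p,p'$ with $p+p'<g$.*

*Proof.* Let $\Phi(\phi,\psi)=\sum_{s,t}\Delta_{st}e^{\mathrm i(s\phi+t\psi)}$, and let $V(\psi)=\sum_t\Delta_{s_0t}e^{\mathrm it\psi}$, where $s_0$ is the first non-zero row. Whenever $V(\psi)\neq0$, Jensen's formula shows that the mean of $\ln|\Phi|$ over φ is at least $\ln|V(\psi)|$. A second application shows that the mean of $\ln|V|$ is at least $\ln\gamma$. So the mean of $\ln|\Phi|$ over $[-\varpi,\varpi]^2$ is at least $\ln\gamma$.

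Suppose the assertion fails, and let $|\phi|,|\psi|\le g/(16n)$. Then $|s\phi+t\psi|\le g/8$. Replace each exponential in Φ by its Taylor polynomial of degree $g-1$. The error per term is at most $(g/8)^g/g!\le(e/8)^g\le e^{-g}$. Hence
$$|\Phi(\phi,\psi)|\le n^2e^{-g}+\sum_{p+p'<g}\frac{|\phi|^p|\psi|^{p'}}{p!\,p'!}\,e^{-2g}\le2n^2e^{-g}.$$
This bound holds on a fraction $\theta=\min\{1,(g/(16\varpi n))^2\}$ of $[-\varpi,\varpi]^2$, and $|\Phi|\le2n^2$ holds everywhere. It follows that $\theta g\le\ln(2n^2/\gamma)$. But $14^3>(16\varpi)^2$, so the definition of $g$ gives $\theta g>\ln(2n^2/\gamma)$, a contradiction. ∎

The *type* of a cell $(s,t)$ is the canonical form of the two-symbol pattern $\pi(s)\pi(t)$. The possible types are $cc'$, $cx_0$, $x_0c$, $x_0x_0$ and $x_0x_1$, where $c,c'\in\mathcal A$. The types of all cells determine π, since they give its constants and tell which positions carry the same variable.

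For a type σ, let $v_\sigma(a,b)$ be the probability that σ yields $ab$ when its variables are replaced by independent letters with distribution $q$. It is given by one of the expressions $0$, $1$, $q_a$, $q_b$, $q_aq_b$, chosen according to $\sigma,a,b$.

LEMMA 5. *For distinct types $\sigma,\sigma'$ there are $a,b\in\mathcal A$ with $|v_\sigma(a,b)-v_{\sigma'}(a,b)|\ge\gamma$.*

*Proof.* Suppose one type has a constant $c$ at a place where the other does not have $c$. The event that the letter there is $c$ has probability 1 under the first type. Under the second it has probability at most $q_c\le\sqrt{\beta_*}\le(1+\beta_*)/2$. In the remaining case the types are $x_0x_0$ and $x_0x_1$, and the two letters agree with probability 1 and β, respectively. In both cases the probabilities of an event consisting of at most $|\mathcal A|^2$ pairs differ by at least $(1-\beta_*)/2$. ∎

THEOREM 4. *Let $\varepsilon=(8n)^{-(g+1)}$. Suppose we are given $n$ and rational approximations, with error at most ε, of all $q_a$ and of all $E_0[f^{ab}_{p,p'}]$ with $p+p'<g$. Then π can be computed in time polynomial in $n$ and in the size of these data.*

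*Proof.* Let $X^{ab}$ be the matrix whose entry in a cell of type σ is $v_\sigma(a,b)$. Then $X^{ab}_{st}=\Pr(w(s)=a,\,w(t)=b\mid\Lambda=n)$, and therefore
$$E_0[f^{ab}_{p,p'}]=S_{p,p'}(X^{ab}).$$
Clip the approximations of the $q_a$ to $[0,1]$. Inserting them gives numbers $\bar v_\sigma(a,b)\in[0,1]$ within $2\varepsilon$ of $v_\sigma(a,b)$. Note that changing each entry of a matrix by at most $2\varepsilon$ changes a moment with $p+p'<g$ by at most $2n^{g+1}\varepsilon$.

We determine the types cell by cell. Suppose the types of all earlier cells are known. A candidate σ for the current cell *passes* if for every $a,b$ there is a matrix $Z\in[0,1]^{n\times n}$ with the following properties.

* In each earlier cell, $Z$ has the entry $\bar v_{\sigma'}(a,b)$, where $\sigma'$ is the type of that cell.
* In the current cell, $Z$ has the entry $\bar v_\sigma(a,b)$.
* For all $p+p'<g$, the moment $S_{p,p'}(Z)$ is within $3n^{g+1}\varepsilon$ of the given approximation of $S_{p,p'}(X^{ab})$.

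This is decided by $|\mathcal A|^2$ linear programs of polynomial size. The true type passes, since we may fill the later cells with the entries of $X^{ab}$.

Suppose a wrong type σ passes. Choose $a,b$ by Lemma 5 for σ and the true type, and take the corresponding $Z$. In the earlier cells and the current cell, replace the values $\bar v$ by the exact values $v$, and call the result $Z'$. Then $\Delta=Z'-X^{ab}$ satisfies the hypothesis of Lemma 4. However, for all $p+p'<g$,
$$|S_{p,p'}(\Delta)|\le(2+3+1)\,n^{g+1}\varepsilon=6\cdot8^{-g-1}<e^{-2g},$$
a contradiction. Thus exactly the true type passes. ∎

## 4. Stochastic Finite Learning in Subexponential Time

We can now assemble the learner. It has to find a suitable scale $M$, the length $n$ and the letter distribution $q$ by itself.

***Algorithm* 2**

*Input:* Random examples.

*Output:* A canonical pattern.

*Method:*

1. For $M=8,16,32,\dots$, read $8M$ new examples. Keep the first $M$ for which at least half of them have length at most $M$.
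2. Run Algorithm 1 with $\ell=1$ and $f(w)=|w|$. Let $\tilde n$ be an integer in $[1,M]$ nearest to the result. In all further calls use $\ell=g(\tilde n)+1$.
3. For $i=1,\dots,\tilde n$, run Algorithm 1 on $\mathbf 1[w(i)=a]$ for every $a\in\mathcal A$. If some letter has an estimate of at least $1-2\gamma$, record it and continue with the next $i$. Otherwise take the estimates as approximations of the $q_a$ and go to Step 4. If $\tilde n$ letters have been recorded, output the string they form and stop.
4. Run Algorithm 1 on all $f^{ab}_{p,p'}$ with $p+p'<g(\tilde n)$. Apply the procedure of Theorem 4 and output the pattern found. If that procedure does not produce a pattern, output $x_0$.

LEMMA 6. *Algorithm 2 outputs π with probability at least $3/4$. Its expected total learning time is at most $\exp(O(n^{1/3}E[\Lambda]^{1/2}\log^2(2E[\Lambda])))$.*

*Proof.* Call $M$ *good* if $\Pr(\Lambda\le M)\ge1/4$. By Hoeffding's inequality, a value $M$ that is not good is kept with probability at most $\exp(-2\cdot8M/16)=e^{-M}$. If a good $M$ is kept, then Lemma 1(1) and Theorem 3 give $\tilde n=n$ except with probability $e^{-M}$. Thus for each $M$,
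$$\Pr\big(M\text{ is kept, and }M\text{ is not good or }\tilde n\ne n\big)\le e^{-M}. \tag{4}$$

Suppose $M$ is good and $\tilde n=n$. By Theorem 3, a call in Step 3 or 4 on a function of degree at most $\ell=g+1$ has error at most $(8M)^{-\ell}\le\varepsilon\le\gamma$, except with probability $e^{-BM}$.

In Step 3, Lemma 1(2) applies as long as all earlier symbols of π are constants. If $\pi(i)$ is a constant, the true values are 1 for that letter and 0 for the others, so it is recorded correctly. If $\pi(i)$ is the first variable, the true values are $q_a\le(1+\beta_*)/2\le1-4\gamma$. So the algorithm moves to Step 4 with the required approximations. By Lemma 1(3) and Theorem 4, Step 4 then outputs π.

These two steps make at most $|\mathcal A|n+|\mathcal A|^2g^2\le2e^{2g}\le e^B$ calls. The probability that one of them fails is at most $e^{B-BM}\le e^{-63}$. Together with (4), the error probability is at most $\sum_{M\ge8}e^{-M}+e^{-63}<1/4$.

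For the time bound, consider any run, correct or not. All calls have $B=O(\tilde n^{2/3}\log^2M)$. By (1) and $\tilde n\le M$, they have
$$T=O\big(\tilde n^{1/3}M^{1/2}\log^2M+\tilde n^{2/3}\log^4M\big)=O\big(\tilde n^{1/3}M^{1/2}\log^2M\big).$$
So for some constant $c$, the number of examples and the number of steps other than reading are at most
$$C(M,\tilde n)=\exp\big(c\,\tilde n^{1/3}M^{1/2}\log^2M\big).$$

If $M\ge16E[\Lambda]$, then $\Pr(\Lambda\le M/2)\ge3/4$ by Markov's inequality. By Hoeffding's inequality, Step 1 goes beyond $M/2$ with probability at most $e^{-M/2}$. Combining this with (4), we obtain
$$E[C(M,\tilde n)]\le C(16E[\Lambda],n)+\sum_{M\ge8}\big(e^{-M/2}+e^{-M}\big)\,C(M,M).$$
The series converges to a constant, because $\ln C(M,M)=o(M)$. By Wald's identity, reading costs at most a further factor $E[\Lambda]$. ∎

For Assertion (2) of Theorem 1 we equip the LWA with a new stopping rule. It rests on the observation that a non-minimal length cannot be much more likely than all shorter lengths together.

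LEMMA 7. *If $k\ge1$ and $m>n$, then $\Pr(\Lambda<m)\ge(\alpha/k)\Pr(\Lambda=m)$.*

*Proof.* The random variable $\Lambda^{(j)}=\Lambda-m_jY_j$ is independent of $Y_j$, so $\Pr(\Lambda<m)\ge\alpha\Pr(\Lambda^{(j)}<m)$. If $\Lambda=m>n$, then $\Lambda^{(j)}<m$ for some $j$. Hence
$$\Pr(\Lambda=m)\le\sum_{j<k}\Pr(\Lambda^{(j)}<m)\le k\hat\alpha\Pr(\Lambda<m).\qquad∎$$

*Proof of Theorem 1.* We construct two learners, each with error probability at most $\delta/2$.

The first runs Algorithm 2 independently $8\lceil\log(2/\delta)\rceil$ times and outputs the majority answer, or $x_0$ if there is none. By Lemma 6 and Hoeffding's inequality it has the required error probability, and it satisfies bound (1).

For the second, fix an integer $c\ge4\hat\alpha_*+4/\ln(1/\beta_*)$, and let $r_m=c\,m\lceil\log(2m/\delta)\rceil$. Run the LWA until the smallest length $m$ seen so far has occurred $r_m$ times, and output its hypothesis. The case $k=0$ is trivial, so let $k\ge1$.

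Stopping with $m>n$ requires that the first $r_m$ examples of length at most $m$ all have length $m$. By Lemma 7 and $k\le m$, this has probability at most
$$(1+\alpha/k)^{-r_m}\le e^{-\alpha_*r_m/(2m)}\le\Big(\frac\delta{2m}\Big)^2 .$$
The sum over $m\ge2$ is at most $\delta/4$. By Proposition 1, the hypothesis after $r_n$ examples of length $n$ is wrong with probability at most $n^2\beta_*^{r_n/2}\le\delta/4$. The learner stops at the latest when these $r_n$ examples have appeared, which takes $r_n\hat\alpha^k$ examples in expectation. Linear update time and Wald's identity give bound (2).

Finally, run both learners on the same text, alternating their steps and storing the symbols already read. Output the answer of the one that stops first. The error probability is at most δ, and the time is within a constant factor of the smaller of the two times. ∎

Steps 1 and 2 of Algorithm 2 use only $B=O(\log M)$, and hence $T=O(M^{1/2}\log^{3/2}M)$. Restricting the above analysis to these two steps gives the following.

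COROLLARY 2. *The length $|\pi|$ can be determined with error probability at most δ in expected time $\exp(O(E[\Lambda]^{1/2}\log^{3/2}(2E[\Lambda])))\cdot\log(2/\delta)$.*

## 5. The Lower Bound

Suppose that substitution strings, given their length, are uniformly distributed. Then an example of $\pi_k$ carries no information beyond its length. We construct length distributions that hide one additional variable. As in the lower bounds of [5, 16, 17], the construction starts from a bounded holomorphic function that is very small near $z=1$.

Let $\nu=(\nu_t)_{t\ge1}$ be a non-negative sequence with finite *mass* $\sum_t\nu_t$ and finite *mean* $\sum_tt\nu_t$. Let $Z(\nu)=\sum_ttZ_t$, where the $Z_t$ are independent Poisson variables with expectations $\nu_t$. Then
$$\Pr(Z(\nu)=0)=e^{-\sum_t\nu_t},\qquad E[Z(\nu)]=\sum_tt\nu_t,\qquad E[e^{\mathrm i\phi Z(\nu)}]=\exp\sum_t\nu_t(e^{\mathrm it\phi}-1).$$
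The sum of independent copies of $Z(\nu)$ and $Z(\nu')$ is distributed as $Z(\nu+\nu')$.

LEMMA 8. *For every integer $T\ge2$ there are sequences $\nu,\nu'$, each of mass at most $4T$ and mean at most $20T^2$, such that $Z(\nu)$ and $1+Z(\nu')$ have total variation distance at most $100\cdot2^{-T/2}$.*

*Proof.* Let $r=1-1/T$ and
$$W(z)=\Big(\frac{1-z}{1-rz}\Big)^T=1+\sum_{t\ge1}W_tz^t .$$
The coefficients are real, and the radius of convergence exceeds 1. On the unit circle, $|1-rz|^2=(1-r)^2+r|1-z|^2$. Since $r^T\ge1/4$, for $z=e^{\mathrm i\phi}$ we obtain
$$|W(z)|\le2,\qquad|W(z)|\le(T|\phi|)^T,\qquad\Big|\frac{dW}{dz}\Big|=\Big|\frac{1-z}{1-rz}\Big|^{T-1}\frac1{|1-rz|^2}\le2T^2 .$$
By Parseval's identity, $\sum W_t^2\le4$ and $\sum t^2W_t^2\le4T^4$. Put $\rho_t=-W_t/t$ for $t\ge1$. The Cauchy–Schwarz inequality gives
$$\sum_t|\rho_t|\le3,\qquad\sum_tt|\rho_t|\le3T^2 .$$
Let $\nu^0_t=1/8$ for $1\le t\le16T$, and $\nu^0_t=0$ otherwise. This sequence has mass $2T$ and mean at most $17T^2$. Therefore
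$$\nu_t=\nu^0_t+\max\{\rho_t,0\},\qquad\nu'_t=\nu^0_t+\max\{-\rho_t,0\}$$
satisfy the bounds on mass and mean, and $\nu-\nu'=\rho$.

Let $\chi_1,\chi_2$ be the characteristic functions of $Z(\nu)$ and $1+Z(\nu')$. Then $\chi_1=\chi_2e^{\xi}$, where
$$\xi(\phi)=-\mathrm i\phi+\sum_t\rho_t(e^{\mathrm it\phi}-1)=-\mathrm i\int_0^\phi W(e^{\mathrm iy})\,dy .$$
For $|\phi|\le1/(2T)$ we have $|\xi|\le2^{-T}$, and thus $|\chi_1-\chi_2|\le2^{1-T}$. For $1/(2T)\le|\phi|\le\varpi$,
$$\sum_t\nu^0_t(1-\cos t\phi)\ge2T-\frac1{8|\sin(\phi/2)|}\ge2T-\frac{\varpi}{8|\phi|}\ge T,$$
so $|\chi_1|,|\chi_2|\le e^{-T}$. Hence $|\chi_1-\chi_2|\le2^{1-T}$ everywhere.

By Parseval's identity, the two probability sequences have Euclidean distance at most $2^{1-T}$. Apply the Cauchy–Schwarz inequality to the values $0,\dots,2^T$, and Markov's inequality to the larger values. The $\ell_1$-distance is then at most
$$\sqrt{2^T+1}\cdot2^{1-T}+40T^22^{-T}\le200\cdot2^{-T/2},$$
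where we used $T^22^{-T/2}<4.6$. The total variation distance is half of the $\ell_1$-distance. ∎

*Proof of Theorem 2.* For a sequence κ, let $d_\kappa$ choose the length $1+Z(\kappa)$ and then a uniformly random string of that length. This distribution has $\beta=1/|\mathcal A|$. It belongs to $\mathcal D_\mu$ whenever κ has mass at most $\ln\hat\alpha_*$ and mean at most $\mu-1$. Under $d_\kappa$, an example of $\pi_k$ has length $k+Z(k\kappa)$ and is uniform given its length.

Suppose $d,d'\in\mathcal D_\mu$ are such that single examples from $(\pi_k,d)$ and $(\pi_{k+1},d')$ have total variation distance at most η. Let $m$ be the expected number of examples read under $(\pi_k,d)$; we may assume that it is finite. Consider the event that the learner outputs a description of $L(\pi_k)$ after at most $4m$ examples. By Markov's inequality it has probability at least $1/2$ under $(\pi_k,d)$. Since $L(\pi_k)\ne L(\pi_{k+1})$, it has probability at most $1/4$ under $(\pi_{k+1},d')$. Hence $4m\eta\ge1/4$, that is,
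$$m\ge\frac1{16\eta}. \tag{5}$$

For Assertion (1), take $\nu,\nu'$ from Lemma 8, and let $d=d_{\nu/k}$ and $d'=d_{\nu'/(k+1)}$. By the choice of $T$, both belong to $\mathcal D_\mu$. The example lengths are $k+Z(\nu)$ and $k+1+Z(\nu')$. So (5) applies with $\eta=100\cdot2^{-T/2}$.

For Assertion (2), let $A=\max\{1,\ 8/\ln\hat\alpha_*,\ 60/(\mu-1)\}$. For $j\ge1$, let $\nu^{(j)},\nu'^{(j)}$ be the sequences of Lemma 8 for $T=2^j$, and let $k_j=Aj^24^j$. The sequence
$$\kappa=\sum_{j\ge1}\nu^{(j)}/k_j$$
has mass at most $4/A$ and mean at most $40/A$. Thus $d=d_\kappa$ belongs to $\mathcal D_\mu$.

Given $k\ge k_1$, take the largest $j$ with $k_j\le k$. Then $2^j=\Omega(\sqrt k/\log k)$, and the sequence $\vartheta=k\kappa-\nu^{(j)}$ is non-negative. Put
$$\kappa'=\frac{\vartheta+\nu'^{(j)}}{k+1}\le\kappa+\frac{\nu'^{(j)}}{k_j}.$$
It has mass at most $8/A$ and mean at most $60/A$, so $d'=d_{\kappa'}\in\mathcal D_\mu$. The example lengths under $(\pi_k,d)$ and $(\pi_{k+1},d')$ are distributed as
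$$k+Z(\vartheta)+Z(\nu^{(j)})\qquad\text{and}\qquad k+Z(\vartheta)+1+Z(\nu'^{(j)}),$$
with independent summands. Adding a common independent summand does not increase the total variation distance. Hence (5) applies with $\eta=100\cdot2^{-2^j/2}$, and the assertion follows. ∎

The proof distinguishes only two patterns of different lengths. It therefore applies to every algorithm that determines $|\pi|$. For fixed μ, Corollary 2 is thus optimal on $\mathcal D_\mu$ up to the factor $\log^{3/2}|\pi|$ in the exponent.

## 6. Conclusions

Under the assumptions of Rossmanith and Zeugmann [20], all pattern languages can be identified exactly, with high confidence, in expected time that is subexponential in the pattern length for every fixed distribution. Shortest strings must still have positive probability, but they need not appear in the sample. For fixed $\mu>1$ and error probability $1/4$, the optimal worst-case expected number of examples and the optimal expected total learning time on $\mathcal D_\mu$ both lie between
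$$\exp\big(\Omega(|\pi|^{1/2})\big)\qquad\text{and}\qquad\exp\big(O(|\pi|^{5/6}\log^2|\pi|)\big).$$
The improvement is asymptotic, and the constants in Algorithm 1 are far too large for practical use.

The exact exponent remains open. By Theorem 3, statistics of degree ℓ cost about $\sqrt{\ell E[\Lambda]}$ in the exponent, so the gap comes from the degree of about $|\pi|^{2/3}$ used in Section 3.3. It also remains open whether the same upper bound holds when different variables have different distributions, and how much can be gained when the distribution is known to the learner.
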